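# On the Shaping Gain of First-Order Optimal Constellations for BICM

Claude

*Autonomous unpublished manuscript*

**Abstract**—With a uniform input distribution, bit-interleaved coded modulation (BICM) reaches the Shannon limit exactly for the projected hypercubes, which are known as first-order optimal (FOO) constellations. The minimum Euclidean distance (MED) of these constellations is analyzed for a fixed dimension and a growing number of points. It is shown that an FOO constellation can have the coding gain of any lattice, but that it can have an asymptotically optimal MED only in one dimension. In two dimensions the problem is solved exactly: no shaping gain is possible, and the largest asymptotic gain over square quadrature amplitude modulation is $2/\sqrt3$ (0.62 dB). In any dimension, the largest asymptotic shaping gain is 0 dB for FOO nested lattice codes, and it is below 0.611 dB for arbitrary FOO constellations. Unconstrained constellations approach 1.53 dB. The analysis yields a sharp two-dimensional version of Moser's inequality for distinct subset sums and a sharp comparison between random signs and Gaussian vectors.

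## I. Introduction

Since Shannon's work [1], signal sets for the Gaussian channel have been judged by different criteria at the two ends of the signal-to-noise ratio (SNR) range. At low SNR, the goal is to reach the Shannon limit (SL) of $-1.59$ dB. At high SNR, the goal is a large minimum Euclidean distance (MED) for a given energy. For large signal sets, the improvement in MED over quadrature amplitude modulation (QAM) has two parts [2]. The coding gain comes from packing the points densely. The shaping gain, which is at most 1.53 dB, comes from arranging them in a round region.

With an optimal receiver the two goals are compatible, because every zero-mean alphabet reaches the SL. This is not so for bit-interleaved coded modulation (BICM) [3], [4]. Martinez *et al.* [5] found that BICM can fall short of the SL, and Stierstorfer and Fischer [6] showed that naturally labeled QAM attains it. Agrell and Alvarado [7] called a constellation first-order optimal (FOO) if it attains the SL. They proved that, for uniform inputs, the FOO constellations are the linear projections of a hypercube, and they treated nonuniform inputs in [8]. The examples in [7] show that an FOO constellation may have zero MED. How *large* its MED can be appears not to have been asked, although the MED also governs the BICM capacity at high SNR [9].

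The closest results come from combinatorics, since a projected hypercube is a translated set of subset sums. Moser proved that $m$ integers with distinct subset sums satisfy $\sum a_k^2\ge(4^m-1)/3$ [10], which makes pulse amplitude modulation (PAM) optimal in one dimension. For vectors, Costa, Dalai, and Della Fiore [11] bound the energy of the subset sums by that of a ball. This allows the full shaping gain. Recent refinements [12] concern the largest coordinate rather than the energy. Siegel's lemma, which was applied to distinct subset sums in [13], gives more in high dimensions. In the form due to Bombieri and Vaaler [14], it implies $\det\sum\boldsymbol a_k^{\mathrm T}\boldsymbol a_k\ge4^{m-N}$ for vectors in $\mathbb Z^N$ that span $\mathbb R^N$ and have distinct subset sums. This limits the shaping gain on a lattice to $4/3$, or 1.25 dB.

In this paper, we ask how much MED is lost by requiring a large constellation with equally likely points to be FOO. We show that any lattice coding gain can be kept, but that some gain is lost in every dimension $N\ge2$. The whole shaping gain is lost for arbitrary constellations in two dimensions, and for nested lattice codes in any dimension. For arbitrary constellations in any dimension, we show that the shaping gain is below 0.611 dB. We do not determine its exact value for $N\ge3$. A separate short example disproves a conjecture in [7] on labelings for phase shift keying (PSK).

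## II. Preliminaries

### A. Notation Convention

Boldface letters denote row vectors. For a matrix $\mathbb B$, $\|\mathbb B\|^2=\operatorname{trace}(\mathbb B^{\mathrm T}\mathbb B)$. Lattices have full rank, and $\operatorname{vol}\Lambda$ is the volume of a fundamental cell of $\Lambda$. We write $x_+=\max\{x,0\}$. The symbols $\varepsilon,\varepsilon_1,\varepsilon_2,\ldots$ denote independent random variables that are uniform on $\{-1,+1\}$.

### B. FOO Constellations

A *constellation* assigns $M=2^m$ distinct points of $\mathbb R^N$ to the labels $(\varepsilon_1,\ldots,\varepsilon_m)$. The points are equally likely throughout the paper. The transmitted point is $\boldsymbol X$, its average energy is $E_{\mathrm s}=\mathbb E\|\boldsymbol X\|^2$, and the MED is $d$.

Let $\boldsymbol v_k=\mathbb E[\varepsilon_k\boldsymbol X]$. By [7, Sec. V-A], the slope of the BICM capacity at zero SNR is
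$$\alpha=\frac{\log_2\mathrm e}{E_{\mathrm s}}\sum_{k=1}^m\|\boldsymbol v_k\|^2. \tag{1}$$
Since the signs are orthonormal,
$$\mathbb E\Bigl\|\boldsymbol X-\sum_k\varepsilon_k\boldsymbol v_k\Bigr\|^2=E_{\mathrm s}\Bigl(1-\frac{\alpha}{\log_2\mathrm e}\Bigr). \tag{2}$$
The constellation is *FOO* if $\alpha=\log_2\mathrm e$, that is, if $\boldsymbol X=\sum_k\varepsilon_k\boldsymbol v_k$. Its alphabet is then a translate of the subset sums of the *generators* $\boldsymbol a_k=2\boldsymbol v_k$, and
$$12\operatorname{cov}(\boldsymbol X)=3\sum_k\boldsymbol a_k^{\mathrm T}\boldsymbol a_k. \tag{3}$$
The alphabet lies in a translate of a lattice $\Lambda$ if and only if all the generators belong to $\Lambda$.

### C. Coding Gain and Shaping Gain

The *gain* of a constellation is
$$G\triangleq\frac{Nd^2M^{2/N}}{12E_{\mathrm s}}.$$
It tends to 1 for PAM and square QAM as $M\to\infty$. We denote by $G_N^*$ the upper limit, as $m\to\infty$, of the supremum of $G$ over all $N$-dimensional constellations. We define $G_N^{\mathrm{FOO}}$ in the same way over FOO constellations.

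Let $n(L)$ be the largest number of points at mutual distances at least 1 in a cube of side $L$, and let $\delta_N=\lim_{L\to\infty}n(L)/L^N$. The best coding gain is $\gamma_N^{\mathrm c}=\delta_N^{2/N}$. The best coding gain of a lattice is Hermite's constant $\gamma_N^{\mathrm L}\le\gamma_N^{\mathrm c}$. For $N=2$, both equal $2/\sqrt3$ [15].

For a random vector $\boldsymbol S$ with covariance matrix $\mathbb K$ and a density whose essential supremum is $\rho<\infty$, we define
$$\gamma(\boldsymbol S)\triangleq\frac1{12\,(\rho^2\det\mathbb K)^{1/N}}.$$
This quantity is invariant under invertible linear maps. If $\boldsymbol S$ is uniform on a region and $\mathbb K$ is a multiple of the identity, it is the usual shaping gain of the region. Its maximum is attained by a ball and equals
$$\gamma_N^\circ=\frac{\pi(N+2)}{12\,\Gamma(N/2+1)^{2/N}},$$
which tends to $\pi\mathrm e/6$ (1.53 dB) as $N\to\infty$. The classical result for unconstrained constellations is $G_N^*=\gamma_N^{\mathrm c}\gamma_N^\circ$, cf. [2].

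### D. Rademacher Series

A *Rademacher series* is a random vector $\boldsymbol S=\sum_{k\ge1}\varepsilon_k\boldsymbol v_k$ with $\sum\|\boldsymbol v_k\|^2<\infty$. Since $\sum\varepsilon_k2^{-k}$ is uniform on $[-1,1]$, the uniform distribution on a centered parallelotope is that of a Rademacher series. We define
$$s_N\triangleq\sup\gamma(\boldsymbol S),$$
where the supremum is over Rademacher series in $\mathbb R^N$ with a bounded density. The cube shows that $s_N\ge1$.

A scalar Rademacher series $W$ satisfies, for $r,r'>0$,
$$\Pr\{|W|>r\}\le2\exp\bigl(-r^2/(2\,\mathbb EW^2)\bigr), \tag{4}$$
$$\Pr\{|W|>r+r'\}\le4\Pr\{|W|>r\}\Pr\{|W|>r'\}. \tag{5}$$
The first inequality is Hoeffding's, and the second is Kahane's [16, Ch. 2]. To recall the proof of (5), let $T$ be the first index at which a partial sum exceeds $r$ in magnitude. If $T=k$ and $|W|>r+r'$, the sum of the terms with index at least $k$ exceeds $r'$ in magnitude. That magnitude is independent of $\varepsilon_1,\ldots,\varepsilon_k$. Lévy's inequality bounds the probability that it exceeds $r'$ by $2\Pr\{|W|>r'\}$, and it bounds $\Pr\{T<\infty\}$ by $2\Pr\{|W|>r\}$.

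## III. FOO Lattice Codes

An alphabet is a *nested lattice code in* $\Lambda$ if, after a translation, it consists of one point from each coset of some sublattice $\Lambda'\subset\Lambda$. Voronoi constellations [17] are the standard example. In this section we find the least asymptotic energy of the FOO codes of this type.

**Lemma 1.** *Let $\Lambda'\subset\Lambda$ be lattices, and let $\boldsymbol b_1,\ldots,\boldsymbol b_n\in\Lambda$ span the ambient space. Suppose that $\Lambda=\Lambda'+\sum_{k=1}^m\mathbb Z\boldsymbol a_k$ and that*
$$2\boldsymbol a_k\in\Lambda'+\sum_{j<k}\mathbb Z\boldsymbol a_j,\qquad k=1,\ldots,m. \tag{6}$$
*Then*
$$\det\Bigl(\sum_j\boldsymbol b_j^{\mathrm T}\boldsymbol b_j+3\sum_k\boldsymbol a_k^{\mathrm T}\boldsymbol a_k\Bigr)\ge(\operatorname{vol}\Lambda')^2.$$

*Proof:* We use induction on $m$, for all dimensions at once. In dimension zero, determinants and volumes equal 1. If $m=0$, then $\Lambda=\Lambda'$, and the claim follows from the Cauchy–Binet formula.

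For $m\ge1$, let $\boldsymbol a=\boldsymbol a_1$, and let $\mathbb A$ be the matrix in the statement without the term $3\boldsymbol a^{\mathrm T}\boldsymbol a$. If $\boldsymbol a\in\Lambda'$, the induction hypothesis already gives $\det\mathbb A\ge(\operatorname{vol}\Lambda')^2$. Otherwise, $\Lambda'$ has index 2 in $\Lambda'+\mathbb Z\boldsymbol a$, and the hypothesis for this larger lattice gives
$$\det\mathbb A\ge\tfrac14(\operatorname{vol}\Lambda')^2.$$

Now project all the lattices and vectors onto $\boldsymbol a^\perp$. The shortest nonzero vector of $\Lambda'$ parallel to $\boldsymbol a$ has length at most $2\|\boldsymbol a\|$. The projection of $\Lambda'$ is therefore a lattice of volume at least $\operatorname{vol}\Lambda'/(2\|\boldsymbol a\|)$. The projections of $\boldsymbol a_2,\ldots,\boldsymbol a_m$ and of the $\boldsymbol b_j$ satisfy the assumptions of the lemma. Hence the compression $\mathbb A_\perp$ of $\mathbb A$ to $\boldsymbol a^\perp$ satisfies
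$$\|\boldsymbol a\|^2\det\mathbb A_\perp\ge\tfrac14(\operatorname{vol}\Lambda')^2.$$
The identity $\det(\mathbb A+3\boldsymbol a^{\mathrm T}\boldsymbol a)=\det\mathbb A+3\|\boldsymbol a\|^2\det\mathbb A_\perp$ completes the proof. ∎

**Theorem 2 (Energy of FOO lattice codes).** *Let the rows of $\mathbb B$ be a basis of $\Lambda\subset\mathbb R^N$. Every FOO nested lattice code in $\Lambda$ satisfies*
$$\det\bigl(12\operatorname{cov}(\boldsymbol X)+\mathbb B^{\mathrm T}\mathbb B\bigr)\ge(M\operatorname{vol}\Lambda)^2, \tag{7}$$
*and consequently*
$$12E_{\mathrm s}\ge N(M\operatorname{vol}\Lambda)^{2/N}-\|\mathbb B\|^2. \tag{8}$$

*Proof:* We use the following case of Hajós's theorem [18]. If every element of a nontrivial finite abelian group is uniquely a sum of one element from each of the sets $\{0,g_1\},\ldots,\{0,g_m\}$, then one of these sets is a subgroup.

Applied to $\Lambda/\Lambda'$, this gives a generator, say $\boldsymbol a_1$, with $2\boldsymbol a_1\in\Lambda'$. The subset sums of the other generators represent each coset of $\Lambda'+\mathbb Z\boldsymbol a_1$ once. Repeating the argument orders the generators so that (6) holds. Lemma 1 and (3) give (7), and the arithmetic–geometric mean inequality gives (8). ∎

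Equality holds in (8) for the product of $N$ equal PAM alphabets, with $\mathbb B=\mathbb I$. The next theorem shows that (8) is asymptotically tight for every lattice.

**Theorem 3 (Lattice coding gain is attainable).** *For every lattice $\Lambda\subset\mathbb R^N$, the least energy of an FOO nested lattice code in $\Lambda$ with $M=2^m$ points is*
$$(1+o(1))\,\frac N{12}(M\operatorname{vol}\Lambda)^{2/N},\qquad m\to\infty. \tag{9}$$
*In particular, $G_N^{\mathrm{FOO}}\ge\gamma_N^{\mathrm L}$.*

*Proof:* The lower bound is (8). For the upper bound, fix $\eta>0$ and $j\in\{0,\ldots,N-1\}$. Assume $\det\mathbb B>0$, and let $\mathbb D=\operatorname{diag}(2^j,1,\ldots,1)$.

Some real matrix of determinant 1 maps $\mathbb D\mathbb B$ to a multiple of the identity. Write this matrix as a product of elementary shears, and approximate their entries by dyadic rationals. Clearing denominators gives an integer matrix $\mathbb T$ with $\det\mathbb T=2^n$ and $n\equiv j\pmod N$, such that $\mathbb C=\mathbb T\mathbb B$ satisfies
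$$\|\mathbb C\|^2\le(1+\eta)N(\det\mathbb C)^{2/N}.$$

The rows $\boldsymbol c_i$ of $\mathbb C$ generate a sublattice $\Lambda_0$ of index $2^n$. Choose a chain $\Lambda_0\subset\cdots\subset\Lambda_n=\Lambda$ with steps of index 2, and take one generator from each $\Lambda_k\setminus\Lambda_{k-1}$. Add the generators $2^l\boldsymbol c_i$ for $0\le l<L$ and $1\le i\le N$. The subset sums of these $m=n+NL$ vectors represent each coset of $2^L\Lambda_0$ once. As $L\to\infty$,
$$12E_{\mathrm s}=O(1)+4^L\|\mathbb C\|^2\le O(1)+(1+\eta)N(M\operatorname{vol}\Lambda)^{2/N}.$$
Since $j$ and $\eta$ are arbitrary, (9) follows. The last claim holds because the MED of the code is at least that of $\Lambda$. ∎

The energy in (9) is that of a cube of volume $M\operatorname{vol}\Lambda$. The best asymptotic shaping gain of FOO nested lattice codes is thus exactly 0 dB in every dimension.

## IV. Arbitrary FOO Constellations

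We now drop all lattice structure.

### A. From Distances to Densities

The following lemma also covers constellations that reach the SL only in the limit.

**Lemma 4.** *For any sequence of $N$-dimensional constellations with $M\to\infty$ and $\alpha\to\log_2\mathrm e$,*
$$\limsup G\le\gamma_N^{\mathrm c}\,s_N.$$

*Proof:* Scale so that $E_{\mathrm s}=1$, and consider any subsequence along which $G\to G_\infty\in(0,G_N^*]$. Then $Md^N\to(12G_\infty/N)^{N/2}$ and $d\to0$.

Fix $L,\eta>0$. Let $\boldsymbol S=\sum\varepsilon_k\boldsymbol v_k$, and let $\boldsymbol U$ be independent of it and uniform on $[-L/2,L/2]^N$. The density of the Rademacher series $\boldsymbol S+\boldsymbol U$ is at most
$$\frac1{L^N}\left(\frac{n\bigl((L+2\eta)/d\bigr)}M+\Pr\{\|\boldsymbol X-\boldsymbol S\|>\eta\}\right).$$
By (2), this bound tends to $\delta_N(1+2\eta/L)^N(12G_\infty/N)^{-N/2}$. The covariance matrix of $\boldsymbol S+\boldsymbol U$ has trace at most $1+NL^2/12$. Therefore
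$$s_N\ge\frac{G_\infty}{\gamma_N^{\mathrm c}(1+2\eta/L)^2(1+NL^2/12)}.$$
Let $\eta\to0$ and then $L\to0$. ∎

### B. Two Dimensions

**Theorem 5 (No shaping gain in the plane).** *If a Rademacher series in $\mathbb R^2$ has covariance matrix $\mathbb K$ and a density bounded by $\rho$, then*
$$144\,\rho^2\det\mathbb K\ge1.$$
*Equivalently, $s_2=1$.*

*Proof:* See Appendix A. ∎

In two dimensions, Theorem 2 therefore extends to all FOO alphabets on a lattice.

**Corollary 6.** *For $N=2$, (7) and (8) hold for every FOO constellation contained in a translate of $\Lambda$. In particular, if $\boldsymbol a_1,\ldots,\boldsymbol a_m\in\mathbb Z^2$ have distinct subset sums, then*
$$\sum_k\|\boldsymbol a_k\|^2\ge\tfrac23(2^m-1). \tag{10}$$
*For every even $m$, the generators of square QAM give equality in (10).*

*Proof:* Add to $\boldsymbol X$ an independent vector that is uniform on the centered parallelogram spanned by the rows of $\mathbb B$. The sum has covariance matrix $\operatorname{cov}(\boldsymbol X)+\mathbb B^{\mathrm T}\mathbb B/12$ and density at most $1/(M\operatorname{vol}\Lambda)$. Theorem 5 gives (7), and (10) is (8) with $\mathbb B=\mathbb I$. Equality holds for the generators $[2^l,0]$ and $[0,2^l]$, $0\le l<m/2$. ∎

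Inequality (10) is the two-dimensional counterpart of Moser's inequality. The comparison with a disk in [11] gives the asymptotic constant $2/\pi$ in place of $2/3$.

### C. Arbitrary Dimensions

Let $Z$ be standard Gaussian, and define $\sigma=1.4826\ldots$ by
$$\Pr\{|\sigma Z|\le1\}=1/2.$$
The next theorem follows Vaaler's idea [19] of comparing a product measure with a Gaussian one. The constant $\sigma$ also occurs in the lattice covering theorem of Banaszczyk and Szarek [20].

**Theorem 7 (Signs and Gaussians).** *Let $\boldsymbol\varepsilon=[\varepsilon_1,\ldots,\varepsilon_m]$, and let $\boldsymbol Z$ be standard Gaussian in $\mathbb R^m$. Every bounded, even, log-concave function $\varphi:\mathbb R^m\to[0,\infty)$ satisfies*
$$\sup_{\boldsymbol x\in\mathbb R^m}\mathbb E\,\varphi(\boldsymbol\varepsilon-\boldsymbol x)\ge\mathbb E\,\varphi(\sigma\boldsymbol Z).$$
*The constant $\sigma$ cannot be decreased.*

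*Proof:* See Appendix B. ∎

Geometrically, every symmetric convex set $\mathcal C$ has a translate that contains at least a fraction $\Pr\{\sigma\boldsymbol Z\in\mathcal C\}$ of the vertices of the hypercube.

**Theorem 8 (Bounds on $s_N$).** *For every $N$, $s_N\le\pi\sigma^2/6<1.151$. For every $N\ge2$, $s_N<\gamma_N^\circ$.*

*Proof:* Let $\boldsymbol S$ be a Rademacher series with covariance matrix $\mathbb K$ and density at most $\rho$. Let $p$ be the centered Gaussian density with covariance matrix $\eta\mathbb I$. Apply Theorem 7 to $\varphi(\boldsymbol x)=p(\sum_{k\le m}x_k\boldsymbol v_k)$ and let $m\to\infty$. Since $p$ is Lipschitz, the convergence is uniform over translations, and we obtain
$$\rho\ge\sup_{\boldsymbol y}\mathbb E\,p(\boldsymbol S-\boldsymbol y)\ge(2\pi)^{-N/2}\det(\sigma^2\mathbb K+\eta\mathbb I)^{-1/2}.$$
Letting $\eta\to0$ proves the first claim.

For the second claim, suppose that a sequence of Rademacher series with $\mathbb K=\mathbb I$ has $\gamma\to\gamma_N^\circ$. Pass to a weakly convergent subsequence. The limit has energy at most $N$. Its density is at most the reciprocal volume of the ball whose uniform distribution has covariance matrix $\mathbb I$. That distribution is the unique minimizer of the energy under this density bound, so it is the limit. Its characteristic function $\chi$ is analytic and rotationally invariant.

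Along a further subsequence, the longest vectors of the series converge to some $\boldsymbol v$. If $\boldsymbol v=\boldsymbol0$, the limit is Gaussian by the central limit theorem, which is a contradiction. Otherwise $|\chi(\boldsymbol t)|\le|\cos(\boldsymbol t\boldsymbol v^{\mathrm T})|$, so $\chi$ vanishes on a hyperplane. For $N\ge2$, rotational invariance then makes $\chi$ vanish outside a ball, which contradicts analyticity. ∎

### D. The Cost of First-Order Optimality

We can now answer the question posed in Sec. I.

**Theorem 9 (MED of FOO constellations).** *For uniform input distributions, the following hold.*

1. *$G_N^{\mathrm{FOO}}=G_N^*$ if and only if $N=1$.*
2. *$G_2^{\mathrm{FOO}}=2/\sqrt3$, whereas $G_2^*=2\pi/(3\sqrt3)$.*
3. *For all $N$, $\gamma_N^{\mathrm L}\le G_N^{\mathrm{FOO}}\le(\pi\sigma^2/6)\,\gamma_N^{\mathrm c}$. Consequently,*
$$\liminf_{N\to\infty}\frac{G_N^*}{G_N^{\mathrm{FOO}}}\ge\frac{\mathrm e}{\sigma^2},$$
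*which exceeds 0.92 dB.*

*Proof:* The lower bounds follow from Theorem 3. The upper bounds follow from Lemma 4 together with Theorems 5 and 8. ∎

By Lemma 4, for fixed $N$ the same upper bounds hold along any sequence of constellations with $M\to\infty$ and $\alpha\to\log_2\mathrm e$.

## V. Numerical Examples

### A. Gains of FOO Constellations

Table I evaluates Theorem 9 in four dimensions where the densest packing is known to be a lattice [15], [21], [22].

**Table I.** Asymptotic gains over QAM, in dB.

| $N$ | $G_N^{\mathrm{FOO}}$, lower bound | $G_N^{\mathrm{FOO}}$, upper bound | $G_N^*$ |
|---|---|---|---|
| 1 | 0 | 0 | 0 |
| 2 | 0.62 | 0.62 | 0.82 |
| 8 | 3.01 | 3.62 | 3.74 |
| 24 | 6.02 | 6.63 | 7.12 |

Corollary 6 also identifies optimal constellations of small size.

*Example 1 (The OTTO constellation):* Up to scaling and signs, the eight-point OTTO constellation of [7] has the generators $[1,1]$, $[1,0]$, and $[1,-1]$. Their squared norms add up to 5. The left-hand side of (10) is an integer, and for $m=3$ it is at least $14/3$. Hence OTTO has the least energy among eight-point FOO constellations in a translate of $\mathbb Z^2$.

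*Example 2 (Triangular QAM):* Triangular QAM [23] with $M=4^j$ points is a projected hypercube. Its generators are $[1/2,\sqrt3/2]$, $[2^l,0]$ for $0\le l<j$, and $[0,2^l\sqrt3]$ for $0\le l<j-1$. This gives $4E_{\mathrm s}=9$ for $M=16$ and $4E_{\mathrm s}=37$ for $M=64$.

For any FOO constellation on the hexagonal lattice with unit MED, $4E_{\mathrm s}$ is an integer. By Corollary 6 it is at least $(\sqrt3M-2)/3$, which equals $8.57\ldots$ and $36.28\ldots$ in these two cases. Both constellations therefore have the least possible energy among FOO constellations on this lattice.

### B. Labelings for PSK

When the alphabet is prescribed, (2) shows that the best labeling at low SNR is the one that brings it closest to a projected hypercube. For $M$-PSK, with points at the angles $\theta=(2i+1)\pi/M$, it was conjectured in [7, Sec. V-C] that the folded binary code is best. The formula given there shows that this labeling has
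$$\frac{\alpha}{\log_2\mathrm e}<\frac{8.9}{M^2\sin^2(\pi/M)}.$$

*Example 3 (A better labeling for $M\ge16$):* Let $h$ be even and $2\pi$-periodic. On $[0,\pi]$, let $h=+1$ on $(0,\pi/8)\cup(\pi/4,\pi/2)\cup(3\pi/4,7\pi/8)$ and $h=-1$ elsewhere. Take as the first four bits
$$\operatorname{sgn}\cos\theta,\qquad\operatorname{sgn}\sin\theta,\qquad h(\theta-\pi/4),\qquad h(\theta+\pi/4).$$
In each quadrant, the last two bits take all four values on the four arcs of length $\pi/8$. The remaining bits can therefore be chosen to complete a labeling.

If $a$ and $b$ are multiples of $2\pi/M$, the sum of $\cos\theta$ over the points in the arc $(a,b)$ is $(\sin b-\sin a)/(2\sin(\pi/M))$. It follows that
$$\|\boldsymbol v_1\|=\|\boldsymbol v_2\|=\frac{2}{M\sin(\pi/M)},\qquad\|\boldsymbol v_3\|=\|\boldsymbol v_4\|=\beta\|\boldsymbol v_1\|,$$
where $\beta=1+2\sin(\pi/8)-\sqrt2=0.351\ldots$. By (1),
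$$\frac{\alpha}{\log_2\mathrm e}\ge\frac{8(1+\beta^2)}{M^2\sin^2(\pi/M)}>\frac{8.98}{M^2\sin^2(\pi/M)}.$$
The conjecture thus fails for every $M=2^m\ge16$.

## VI. Conclusions

In this paper, we studied the MED of large constellations that make BICM with uniform inputs reach the SL. Such constellations can have the coding gain of any lattice, but they are asymptotically suboptimal in every dimension above one. They have no asymptotic shaping gain in two dimensions, or in any dimension if they are nested lattice codes. In general, their asymptotic shaping gain is below 0.611 dB. These statements concern the MED. They do not limit the mutual information of a superposition of binary signals at a fixed SNR, which can approach the Gaussian capacity.

For $N\ge3$, the exact value of $s_N$ remains open. Theorems 2 and 5 suggest that $s_N=1$ for all $N$.

## Appendix A: Proof of Theorem 5

Define the *leverage* of $\boldsymbol v_k$ as $\ell_k=\boldsymbol v_k\mathbb K^{-1}\boldsymbol v_k^{\mathrm T}$, so that $\sum\ell_k=2$. The leverages and $\rho^2\det\mathbb K$ are invariant under invertible linear maps.

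We first reduce to the case where all $\ell_k\le3/4$. Add to $\boldsymbol S$ an independent vector that is uniform on $[-\eta,\eta]^2$. This preserves the density bound and adds $\eta^2\mathbb I/3$ to $\mathbb K$, so it suffices to treat the new series and let $\eta\to0$. As long as the added vectors are present, every vector of length at most $\eta/2$ has leverage at most $3/4$. This covers the added vectors and all but finitely many of the others.

Deleting $\boldsymbol v_k$ at most doubles the density bound and multiplies $\det\mathbb K$ by $1-\ell_k$. If $\ell_k>3/4$, deletion therefore decreases $\rho^2\det\mathbb K$. After finitely many deletions, the largest leverage $\ell$ is at most $3/4$.

### A. Proof for $\ell\le1/2$

Take $\mathbb K=\mathbb I$, and suppose that $\rho<1/12$. Let $R=\|\boldsymbol S\|^2$ and $q=\sum\ell_k^2\le1$. For a unit vector $\boldsymbol u$, write $z_k=\boldsymbol v_k\boldsymbol u^{\mathrm T}$. Then
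$$\mathbb E(\boldsymbol S\boldsymbol u^{\mathrm T})^4=3-2\sum z_k^4,\qquad\mathbb E(\boldsymbol S\boldsymbol u^{\mathrm T})^6=15-30\sum z_k^4+16\sum z_k^6.$$
The averages of $\cos^4$ and $\cos^6$ are $3/8$ and $5/16$. Averaging over $\boldsymbol u$ thus gives
$$\mathbb ER=2,\qquad\mathbb ER^2=8-2q,\qquad\mathbb ER^3=48-36q+16\sum\ell_k^3\le48-28q.$$

Let $b=12/\pi$. The density bound gives $\Pr\{R\le t\}\le t/b$, so
$$\nu(t)\triangleq\Pr\{R>t\}-(1-t/b)_+\ge0,\qquad t\ge0.$$
Integrating over $[0,\infty)$,
$$\begin{aligned}
\int\nu\,dt&=2-b/2<0.0902,\\
\int t\nu\,dt&=4-q-b^2/6>1.568-q,\\
\int t^2\nu\,dt&\le(48-28q-b^3/4)/3<11.36-9.33q.
\end{aligned}$$
These bounds contradict the Cauchy–Schwarz inequality, because
$$(1.568-q)^2-0.0902\,(11.36-9.33q)>q^2-2.3q+1.43>0.$$

### B. Coordinates for $1/2<\ell\le3/4$

Choose coordinates in which $\mathbb K$ is diagonal and a vector of leverage $\ell$ equals $[1,0]$. Then $\boldsymbol S=[\varepsilon+X,Y]$, where $[X,Y]$ is a Rademacher series independent of $\varepsilon$, and
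$$\mu\triangleq\mathbb EX^2=1/\ell-1\in[1/3,1).$$
The density $g$ of $[X,Y]$ satisfies
$$g(x,y)+g(x+2,y)\le2\rho \tag{11}$$
almost everywhere. We must prove
$$144\,\rho^2(1+\mu)\,\mathbb EY^2\ge1. \tag{12}$$

### C. Proof for $0.34\le\mu<1$

For $b\le8$ and $|x|\le1$, let $w_j=(b-(x+2j)^2)_+$. Then $w_j=0$ for $|j|\ge2$. Moreover, $w_{-1}+w_1\le w_0$. This is clear if one of the two terms vanishes, and otherwise their sum is $2b-2x^2-8\le b-x^2$. Together with (11), this gives
$$\sum_jw_j\,g(x+2j,y)\le2\rho\,w_0.$$
Take $b=8-y^2$, and integrate over $|x|\le1$ and $y\in\mathbb R$. We obtain
$$8-\mu-\mathbb EY^2\le\mathbb E(8-X^2-Y^2)_+\le\frac{16}3\rho J,\qquad J\triangleq\int_0^1(8-x^2)^{3/2}dx.$$

Rescale the second coordinate so that $\mathbb EY^2=(8-\mu)/3$. Then $\rho\ge(8-\mu)/(8J)$, and (12) follows if
$$(1+\mu)(8-\mu)^3\ge\tfrac43J^2. \tag{13}$$
By the Cauchy–Schwarz inequality,
$$\tfrac43J^2\le\tfrac43\int_0^1(8-x^2)\,dx\int_0^1(8-x^2)^2dx=\tfrac43\cdot\tfrac{23}3\cdot\tfrac{883}{15}<602.$$
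The left-hand side of (13) is log-concave in $\mu$, and it exceeds 602 at both $\mu=0.34$ and $\mu=1$. Hence (13) holds.

### D. Proof for $1/3\le\mu<0.34$

This range contains the uniform distribution on a square, for which (12) is an equality. Let
$$\Delta=\mu-1/3,\qquad\tau=\Pr\{|X|>2\}.$$
By (4), $\tau<0.0056$. For $0\le x\le2$, define
$$r(x)=\int\bigl(g(x,y)+g(x-2,y)\bigr)dy,\qquad u(x)=2r(x)-1.$$
Write $\langle\cdot\rangle$ for the average over $[0,2]$. Then $u\ge-1$ and $\langle u\rangle=-\tau$.

A function of $y$ with values in $[0,2\rho]$ and integral $r$ has second moment at least $r^3/(48\rho^2)$. By (11),
$$\mathbb EY^2\ge\frac1{48\rho^2}\int_0^2r^3dx=\frac{\langle(1+u)^3\rangle}{192\rho^2}.$$
Since $(1+u)^3\ge1+3u+2u^2$, the left-hand side of (12) is at least
$$(1+3\Delta/4)\bigl(1-3\tau+2\langle u^2\rangle\bigr).$$
It therefore suffices to prove
$$2\langle u^2\rangle+0.73\,\Delta\ge3\tau. \tag{14}$$

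To bound $\langle u^2\rangle$, let $w$ be a continuous function with period 2 and $\langle w\rangle=0$. Then
$$\sqrt{\langle u^2\rangle\langle w^2\rangle}\ge\langle uw\rangle=\mathbb E\bigl[w(X)\mathbf 1_{\{|X|\le2\}}\bigr]\ge\mathbb Ew(X)-\tau\max w. \tag{15}$$
We distinguish two cases according to the coefficients of the scalar series $X$.

*Case 1: all coefficients have magnitude at most $0.4$.* Take $w(x)=\cos\pi x$. The function $-x^{-2}\log\cos\pi x$ increases on $(0,1/2)$, so
$$\mathbb E\cos\pi X\ge(\cos0.4\pi)^{0.34/0.16}>0.082.$$
By (15), $2\langle u^2\rangle\ge4(0.082-0.0056)^2>0.023>3\tau$. This proves (14).

*Case 2: some coefficient has magnitude $v>0.4$.* Write $X=\varepsilon'v+W$, where $\varepsilon'$ is a random sign independent of $W$. Note that $v<1$. Let $\tau_1=\Pr\{|W|>2-v\}$, so that $\tau\le\tau_1$. For $v\ge0.4$ we have $(2-v)^2\ge14(0.34-v^2)$. Hence (4) gives $\tau_1\le2\mathrm e^{-7}$, and $\sqrt\tau<0.0428$.

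For $1-v\le t\le1$, inequality (5) and the arithmetic–geometric mean inequality give
$$\Pr\{|W|>t\}+\Pr\{|W|>2-v-t\}\ge\sqrt{\tau_1}\ge\sqrt\tau.$$
The map $t\mapsto2-v-t$ preserves this interval. Integrating over it therefore gives $\mathbb E(|W|-1+v)_+\ge v\sqrt\tau/2$. Given $W$, we have $|X|=|W|+v$ with probability at least $1/2$. It follows that
$$4\,\mathbb E(|X|-1)_+\ge v\sqrt\tau\ge0.4\sqrt\tau. \tag{16}$$

Now take $w(x)=1/3-\operatorname{dist}(x,2\mathbb Z)^2$. It satisfies $\langle w\rangle=0$, $\langle w^2\rangle=4/45$, and
$$w(x)\ge\tfrac13-x^2+4(|x|-1)_+.$$
By (15) and (16),
$$\langle uw\rangle\ge-\Delta+0.4\sqrt\tau-\tau/3\ge A-\Delta,\qquad A\triangleq0.375\sqrt\tau.$$
Consequently,
$$2\langle u^2\rangle\ge22.5\,(A-\Delta)_+^2\ge22.5A^2-45A\Delta.$$
Here $22.5A^2\ge3\tau$ and $45A<0.73$. This proves (14) and completes the proof. ∎

## Appendix B: Proof of Theorem 7

### A. A One-Dimensional Inequality

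We first show that every bounded, even, log-concave function $\psi$ on $\mathbb R$ satisfies
$$\mathbb E\,\psi(\sigma Z)\le\max\Bigl\{\frac{\psi(0)}2,\ \frac14\int_{-2}^2\psi\Bigr\}. \tag{17}$$
We may assume $\psi(0)=1$. Let $A=\int_0^2\psi$, and let $w$ be the density of $|\sigma Z|$. The claim is then
$$\int_0^\infty\psi w\le\max\{1/2,\,A/2\}.$$
Since $w$ is decreasing and $\int_0^1w=1/2$, we have $w(t_0)=1/2$ for some $t_0\in(0,1)$. Define $\lambda\ge0$ by $\psi(2)=\psi(t_0)\mathrm e^{-\lambda(2-t_0)}$, with $\lambda=\infty$ if $\psi(2)=0$.

*Case 1: $\lambda\le3/2$.* The function $\kappa=w-\frac12\mathbf 1_{[0,2]}$ on $[0,\infty)$ has integral zero. It is nonpositive on $[t_0,2]$ and positive elsewhere.

Choose $p$ and $q\ge0$ so that $f(t)=p+q\mathrm e^{-3t/2}$ agrees with $\psi$ at $t_0$ and at 2. By log-concavity, the exponential $\psi(t_0)\mathrm e^{-\lambda(t-t_0)}$ lies below $\psi$ on $[t_0,2]$ and above it elsewhere. This exponential is a concave function of $\mathrm e^{-3t/2}$, so $f$ in turn lies below it on $[t_0,2]$ and above it elsewhere. Hence
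$$\int_0^\infty\psi\kappa\le\int_0^\infty f\kappa=q\Bigl(2\mathrm e^{9\sigma^2/8}\Pr\{Z>3\sigma/2\}-\frac{1-\mathrm e^{-3}}3\Bigr).$$
The two terms in the parentheses equal $0.310\ldots$ and $0.316\ldots$. Thus $\int_0^\infty\psi w\le A/2$.

*Case 2: $\lambda>3/2$.* Let $\theta=w(1)<1/2$. By log-concavity, $\psi(t)\ge\psi(2)\mathrm e^{3(2-t)/2}$ on $[1,2]$, and the reverse inequality holds for $t>2$. Since $\psi\le1$,
$$\int_0^\infty\psi w-\theta A\le\int_0^1(w-\theta)+\psi(2)\mathrm e^{3/2}\int_1^\infty\mathrm e^{-3(t-1)/2}\bigl(w-\theta\mathbf 1_{[1,2]}\bigr)dt.$$
For $t\ge1$ we have $w(t)\le\theta\mathrm e^{-(t-1)/\sigma^2}$. The last integral is therefore at most
$$\theta\Bigl(\frac1{3/2+\sigma^{-2}}-\frac{1-\mathrm e^{-3/2}}{3/2}\Bigr)=\theta\,(0.511\ldots-0.517\ldots)<0.$$
It follows that
$$\int_0^\infty\psi w\le(1-2\theta)\cdot\frac12+2\theta\cdot\frac A2,$$
which proves (17).

### B. Induction on the Dimension

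The theorem is trivial for $m=0$. For $m\ge1$, write $\boldsymbol Z=[Z,\boldsymbol Z']$ and $\boldsymbol\varepsilon=[\varepsilon_1,\boldsymbol\varepsilon']$. Marginals of log-concave functions are log-concave by Prékopa's theorem [24]. Hence $\psi(t)=\mathbb E\,\varphi(t,\sigma\boldsymbol Z')$ is bounded, even, and log-concave.

By (17), $\mathbb E\,\varphi(\sigma\boldsymbol Z)\le\mathbb E\,\varphi'(\sigma\boldsymbol Z')$, where $\varphi'$ is one of the two functions
$$\tfrac12\varphi(0,\cdot),\qquad\tfrac14\int_{-2}^2\varphi(t,\cdot)\,dt.$$
Both are bounded, even, and log-concave. The induction hypothesis gives
$$\mathbb E\,\varphi'(\sigma\boldsymbol Z')\le\sup_{\boldsymbol x'}\mathbb E\,\varphi'(\boldsymbol\varepsilon'-\boldsymbol x').$$
For fixed $\boldsymbol x'$, let $F(t)=\mathbb E\,\varphi(t,\boldsymbol\varepsilon'-\boldsymbol x')\ge0$. Then
$$\tfrac12F(0)\le\mathbb EF(\varepsilon_1-1),\qquad\tfrac14\int_{-2}^2F=\tfrac12\int_{-1}^1\mathbb EF(\varepsilon_1-x)\,dx.$$
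Both quantities are at most $\sup_{\boldsymbol x}\mathbb E\,\varphi(\boldsymbol\varepsilon-\boldsymbol x)$, which completes the induction.

Finally, let $\varphi$ be the indicator function of the set $|x_1|<1$. The supremum in the theorem equals $1/2$, whereas $\mathbb E\,\varphi(\sigma'\boldsymbol Z)>1/2$ for $0<\sigma'<\sigma$. Hence $\sigma$ cannot be decreased. ∎
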